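\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\start}{\mathrm{start}}
\newcommand{\sinit}{s_{\mathrm{init}}}
\newcommand{\sgoal}{s_{\mathrm{goal}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Potential-Function Proof of Planning Equivalence for Hierarchical Finite State Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the planning equivalence theorem of Stefansson and Johansson. The theorem concerns a hierarchical finite state machine with non-negative costs, in which submachines containing neither the initial state nor the goal are replaced by precomputed exit costs. It says that optimal trajectories of the original machine reduce to optimal trajectories of the smaller one, and that those of the smaller one expand to optimal trajectories of the original. Here, optimal trajectories have finite cost and may be empty. The original proof repeatedly cuts an optimal trajectory into optimal pieces. We instead sum local distances along the branches of the hierarchy, and check one inequality for this potential on a single transition.
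\end{abstract}

\section{Introduction}

\subsection{Motivation}
A system assembled from nested components can have far too many states to search whenever a new plan is needed. Hierarchical finite state machines (HFSMs) \cite{harel} record the nesting, which lets a planner skip most of these states. A robot that merely passes through a building, for instance, only has to know the cheapest way to each exit.

Stefansson and Johansson \cite{source} turned this idea into an algorithm. Its correctness rests on their planning equivalence theorem \cite[Theorem~1]{source}, which allows the search to take place in a reduced machine. Their proof goes through four auxiliary results (Propositions~1 and~3 and Lemmas~1 and~2 in \cite{source}). Three of these partition an optimal trajectory and argue that every piece is itself optimal. We ask whether the theorem can be proved without analysing optimal trajectories in this way.

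\subsection{Contribution}
We show that it can. The theorem and the algorithm belong to \cite{source}, and our contribution is the proof.

Firstly, we show that reducing a trajectory from the initial state never increases its cost. This follows from an inequality that needs to be checked for one transition only, where it comes from the triangle inequality. It replaces all three partition arguments.

Secondly, we no longer need to know beforehand that the computed exit costs and their expansions are optimal. It is enough to add up the cost of an expansion. Optimal trajectories appear only in the last two inequalities of the proof.

Thirdly, we settle three boundary cases: infinite costs, equal initial and goal states, and exits that lead straight back into the same submachine. The first two explain why we require optimal trajectories to have finite cost and allow them to be empty. Outside the third, optimality of the computed exit costs follows as a by-product.

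\subsection{Related Work}
The closest work is \cite{source}, which adds costs to the formalism of \cite{biggar}. Its algorithm is extended to changing systems in \cite{reconf} and to repeated submachines in \cite{journal}. The latter restates the theorem, motivating it by the fact that an optimal trajectory leaves every removed subtree it enters. Our comparison of proofs is with the appendix of \cite{source}; we have not examined that of \cite{journal}. We know of no earlier proof of the theorem by a potential. From \cite{source} we retain the cost calculation for an expansion (Lemma~\ref{lem:expand} below) and the final comparison of the two machines.

Summarising a component by its entry-to-exit behaviour is standard in model checking \cite{alur} and route planning \cite{holzer}. Potentials are equally classical, both for shortest paths \cite{edmonds,johnson} and in amortised analysis \cite{tarjan}, whose style of accounting we use. The form of our potential, with one term per layer, also has precedents. In \cite{chatterjee}, distances in a recursive state machine are obtained by combining weights along the call stack, and in \cite{dietterich}, a value function is written as a sum along a task hierarchy. We use these ideas, but no result from any of these papers.

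\subsection{Outline}
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:planning} recalls the constructions and states the theorem. Section~\ref{sec:boundary} treats the boundary cases, and Section~\ref{sec:conclusion} concludes. The Appendix contains the proofs.

\section{Problem Formulation}\label{sec:problem}

\subsection{Hierarchical Finite State Machines}
We use the model of \cite{source} in condensed notation.

\begin{definition}[Mealy machine]
A Mealy machine (MM) $M$ has a finite state set $Q(M)$, a start state $s(M)$, a finite input set $\Sigma$, a partial transition function $\delta:Q(M)\times\Sigma\rightharpoonup Q(M)$, and costs $\gamma(q,x)\in[0,\infty)$. An undefined value is written $\emptyset$.
\end{definition}

\begin{definition}[Hierarchical Mealy machine]\label{def:himm}
A hierarchical Mealy machine (HiMM) $Z=(X,T)$ is a finite set $X$ of MMs, with common inputs and disjoint state sets, arranged in a rooted tree $T$. The children of an MM $M$ \emph{refine} distinct elements of $Q(M)$, and the child refining $q$ is denoted $M_q$.

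The elements of the sets $Q(M)$ are the \emph{nodes} of $Z$, and the unrefined nodes are its \emph{states}. A refined node $q$ is the \emph{parent} of the nodes in $Q(M_q)$. A node \emph{contains} itself and its descendants. Let $\start(q)=q$ for a state, and $\start(q)=\start(s(M_q))$ for a refined node.

An input $x$ applied at a node $q$ \emph{visits} $q$, its parent, and so on, until it \emph{fires} at the first node $w$ with $\delta(w,x)\neq\emptyset$. The next state and the cost are then
\begin{equation*}
\psi(q,x)=\start(\delta(w,x)),\qquad \chi(q,x)=\gamma(w,x).
\end{equation*}
If $x$ never fires, both are $\emptyset$ and $Z$ stops.
\end{definition}

A \emph{trajectory} from $p_1$ to $p_{N+1}$ is a sequence $z=(p_i,x_i)_{i=1}^N$ of state-input pairs, called \emph{steps}, with $p_{i+1}=\psi(p_i,x_i)\neq\emptyset$ for all $i$. Its cost is $C(z)=\sum_i\chi(p_i,x_i)$. The empty sequence is a trajectory of cost $0$ from any state to itself.

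\subsection{Problem Statement}
Fix states $\sinit$ and $\sgoal$. A trajectory is \emph{feasible} for $(Z,\sinit,\sgoal)$ if it goes from $\sinit$ to $\sgoal$ at finite cost, and \emph{optimal} if it is a cheapest feasible one. Our task is to show that the reduction and the expansion described next preserve optimality.

\section{Hierarchical Planning}\label{sec:planning}

\subsection{Overview}
The offline step of \cite{source} solves a shortest-path problem in each MM. The online step deletes part of the tree, plans in what remains, and expands the result. The constructions below are Algorithms~2 and~3 and Definitions~4 and~5 of \cite{source}.

\subsection{Offline Step}\label{sec:offline}
The \emph{exit costs} $c_x^q\in[0,\infty]$ are computed from the leaves upwards, with $c_x^q=0$ for every state $q$. For a refined node $r$, let $\hat M_r$ be the directed graph on $Q(M_r)\cup\{e_x\}_{x\in\Sigma}$ with one arc for each $(q,x)\in Q(M_r)\times\Sigma$, namely
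\begin{equation}\label{eq:arcs}
\begin{aligned}
&q\to\delta(q,x)\text{ of length }c_x^q+\gamma(q,x)&&\text{if }\delta(q,x)\neq\emptyset,\\
&q\to e_x\text{ of length }c_x^q&&\text{otherwise.}
\end{aligned}
\end{equation}
Then $c_x^r$ is the distance from $s(M_r)$ to $e_x$. If it is finite, let $z_x^r$ be any shortest path, written as its sequence of pairs. For the proof, we also write $d(q)\in[0,\infty]$ for the distance in $\hat M_r$ from $s(M_r)$ to $q\in Q(M_r)$.

\subsection{Online Step: Theory}
Let $\M\subseteq X$ be connected in $T$ and include the root. Call a node \emph{kept} if its MM is in $\M$, and \emph{pruned} otherwise. For a state $p$ of $Z$, let $\bar p$ be the lowest kept node containing $p$.

\begin{definition}[Reduced trajectory]
For a trajectory $z=(p_i,x_i)_{i=1}^N$ of $Z$, the sequence $z|_\M$ lists, in order, the pairs $(\bar p_i,x_i)$ for which $\bar p_{i+1}\neq\bar p_i$.
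\end{definition}

\begin{definition}[Optimal expansion]
Let $c_x^q<\infty$. If $q$ is a state of $Z$, put $E(q,x)=(q,x)$. Otherwise, put $E(q,x)=E(z_x^q)$. Here, the expansion $E(y)$ of a sequence $y$ of pairs is the concatenation of the expansions of its pairs.
\end{definition}

\begin{definition}[Reduced HiMM]
The machine $\bar Z$ is obtained by deleting the MMs outside $\M$, and its transition function $\bar\psi$ is given by Definition~\ref{def:himm}. The cost $\bar\chi(q,x)$ of a transition is a sum over the nodes $u$ that $x$ visits: $u$ contributes $c_x^u$ if it is a state of $\bar Z$, and also $\gamma(u,x)$ if $\delta(u,x)\neq\emptyset$. Trajectories, their cost $\bar C$, feasibility and optimality are defined as for $Z$.
\end{definition}

An input applied at a state $q$ of $\bar Z$ visits the same nodes in both machines, and of these only $q$ is a state of $\bar Z$. If the input fires, both machines descend through the same start states until $\bar Z$ runs out of layers. Hence
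\begin{equation}\label{eq:reduced}
\psi(q,x)=\start(\bar\psi(q,x)),\quad \bar\chi(q,x)=c_x^q+\chi(q,x),
\end{equation}
where $\start$ always refers to $Z$.

\begin{theorem}[Planning equivalence \cite{source}]\label{thm:main}
Let $Z$ be an HiMM with non-negative costs, and let $\sinit$ and $\sgoal$ be kept states. With optimality as in Section~\ref{sec:problem}:
\begin{enumerate}
\item[(i)] If $z$ is optimal for $(Z,\sinit,\sgoal)$, then $z|_\M$ is optimal for $(\bar Z,\sinit,\sgoal)$.
\item[(ii)] If $y$ is optimal for $(\bar Z,\sinit,\sgoal)$, then $E(y)$ is optimal for $(Z,\sinit,\sgoal)$.
\end{enumerate}
\end{theorem}

The statement in \cite{source} is for the smallest admissible $\M$, which consists of the MMs on the paths from $\sinit$ and $\sgoal$ to the root.

\section{Boundary Cases}\label{sec:boundary}
This section matches our conventions with the wording of \cite{source}. The proof of Theorem~\ref{thm:main} does not depend on it.

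\subsection{Case 1: Infinite Costs}
Finiteness of the cost is not stated in \cite{source}. If $\sgoal$ is reachable in $Z$, it holds automatically for the minimisers in $\bar Z$, by \eqref{eq:down} below. Otherwise, it is needed for (ii). For example, take a single input $x$ and a root $a\to q\to b$, with $q$ refined by one state carrying a loop. Then $(a,x)(q,x)$ leads from $a$ to $b$ in $\bar Z$ at infinite cost, while no trajectory of $Z$ does so.

\subsection{Case 2: Equal Initial and Goal States}
Plans in \cite{source} have at least one step, which matters only if $\sinit=\sgoal$. Under that convention, our proof needs a change only for a feasible $z$ whose reduction is empty. Such a $z$ consists of loops at $\sinit$. By \eqref{eq:reduced}, it is itself a trajectory of $\bar Z$ with the same cost, and can stand in for $z|_\M$.

Thus (ii) still holds as stated, and (i) holds whenever $z|_\M$ is nonempty. This exception is unavoidable under that convention, as a machine with one state and one loop shows.

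\subsection{Case 3: Exits That Re-enter}
Besides computing the exit costs, \cite{source} describes them through trajectories (see also \cite[Definition~10]{journal}). For a refined node $q$, a \emph{$(q,x)$-exit trajectory} begins at $\start(q)$ and stays in $q$ until its last step, which has input $x$ and either leads outside $q$ or stops $Z$. The \emph{optimal exit cost} is the least cost of such a trajectory without its last step, or $\infty$ if there is none.

\begin{proposition}\label{prop:exit}
Let $q$ be a refined node. If $\psi(q,x)$ is contained in $q$, there is no $(q,x)$-exit trajectory. Otherwise, $c_x^q$ is the optimal exit cost and, when finite, is attained by $E(q,x)$.
\end{proposition}

Building $\bar Z$ from the optimal exit costs therefore only raises the cost of some loops to $\infty$. Reduced trajectories have no loops, and trajectories that remain feasible keep their cost. So \eqref{eq:down} and \eqref{eq:up} below, and with them Theorem~\ref{thm:main}, hold for either description of the exit costs.

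\section{Conclusion}\label{sec:conclusion}
We have proved planning equivalence for HiMMs with non-negative costs from two facts about feasible trajectories: reduction does not increase the cost, and expansion preserves it. The first is a one-step inequality for a potential, and the second is a direct calculation. Neither requires any knowledge of how an optimal trajectory is structured.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:main}}
Define a potential $h$ on the nodes, with values in $[0,\infty]$, by
\begin{equation*}
h(q)=
\begin{cases}
0, & q\text{ kept},\\
h(r)+d(q), & q\text{ pruned, with parent }r.
\end{cases}
\end{equation*}
It acts as credit that is built up inside a pruned subtree and pays the exit cost on leaving. Start states have $d=0$, so $h(\start(v))=h(v)$ for every node $v$.

\begin{lemma}\label{lem:reduce}
If $z$ is a trajectory of $Z$ from $p$ to $t$, then $z|_\M$ is a trajectory of $\bar Z$ from $\bar p$ to $\bar t$, and
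\begin{equation*}
\bar C(z|_\M)+h(t)\le h(p)+C(z).
\end{equation*}
\end{lemma}

\begin{proof}
The claim holds for empty $z$ and is preserved by concatenation, so let $z=(p,x)$ be a single step. Let $x$ fire at $w$ and put $v=\delta(w,x)$. Then $t=\start(v)$ and $h(t)=h(v)$.

For a pruned node $q$ with parent $r$, adding $h(r)$ to the triangle inequality for the arc $(q,x)$ in \eqref{eq:arcs} gives
\begin{align}
h(\delta(q,x))&\le h(q)+c_x^q+\gamma(q,x)&&\text{if }\delta(q,x)\neq\emptyset,\label{eq:side}\\
h(r)+c_x^r&\le h(q)+c_x^q&&\text{otherwise.}\label{eq:climb}
\end{align}
Since $c_x^p=0$, \eqref{eq:climb} shows that every node $q$ visited by $x$, up to and including $\bar p$, satisfies
\begin{equation}\label{eq:credit}
h(q)+c_x^q\le h(p).
\end{equation}

If $w$ is pruned, then so is its sibling $v$. Hence $\bar t=\bar p$ and $z|_\M$ is empty. By \eqref{eq:side} and \eqref{eq:credit} with $q=w$, we get $h(t)\le h(p)+\chi(p,x)$, as required.

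If $w$ is kept, then so is $v$, and $h(t)=0$. The input visits $\bar p$, so \eqref{eq:reduced} and \eqref{eq:credit} give $\bar\psi(\bar p,x)=\bar t$ and
\begin{equation*}
\bar\chi(\bar p,x)=c_x^{\bar p}+\chi(p,x)\le h(p)+\chi(p,x).
\end{equation*}
Now $z|_\M$ is the step $(\bar p,x)$, or is empty if $\bar t=\bar p$. As costs are non-negative, the claim holds either way.
\end{proof}

\begin{lemma}\label{lem:expand}
If $c_x^q<\infty$ and $\psi(q,x)\neq\emptyset$, then $E(q,x)$ is a trajectory of $Z$ from $\start(q)$ to $\psi(q,x)$ of cost $c_x^q+\chi(q,x)$.
\end{lemma}

\begin{proof}
We use induction from the leaves, where the claim is immediate. For refined $q$, let $z_x^q=(q_i,x_i)_{i=1}^m$. Then $q_1=s(M_q)$, so $\start(q_1)=\start(q)$. For $i<m$, the input $x_i$ fires at $q_i$ and leads to $\start(q_{i+1})$ at cost $\gamma(q_i,x_i)$. The last input $x_m=x$ passes from $q_m$ to $q$, and so leads to $\psi(q,x)$ at cost $\chi(q,x)$. By induction, the $E(q_i,x_i)$ join into a trajectory with the stated endpoints and cost
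\begin{equation*}
\sum_{i<m}\big(c_{x_i}^{q_i}+\gamma(q_i,x_i)\big)+c_x^{q_m}+\chi(q,x).
\end{equation*}
By \eqref{eq:arcs}, this equals $c_x^q+\chi(q,x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both $\sinit$ and $\sgoal$ are kept, so they have potential $0$. By Lemma~\ref{lem:reduce}, every feasible $z$ in $Z$ gives a feasible $z|_\M$ in $\bar Z$ with
\begin{equation}\label{eq:down}
\bar C(z|_\M)\le C(z).
\end{equation}
By Lemma~\ref{lem:expand} and \eqref{eq:reduced}, applied to each step, every feasible $y$ in $\bar Z$ gives a feasible $E(y)$ in $Z$ with
\begin{equation}\label{eq:up}
C(E(y))=\bar C(y).
\end{equation}
If $z$ is optimal, then $\bar C(z|_\M)\le C(z)\le C(E(y))=\bar C(y)$ for all feasible $y$, proving (i). If $y$ is optimal, then $C(E(y))=\bar C(y)\le\bar C(z|_\M)\le C(z)$ for all feasible $z$, proving (ii).
\end{proof}

\subsection{Proof of Proposition \ref{prop:exit}}

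\begin{proof}
We may assume that no input stops $Z$. To arrange this, add a new root with nodes $a$ and $b$, where the old root refines $a$ and every input leads from both nodes to $b$ at cost $0$. This changes neither $c_x^q$, nor $E(q,x)$, nor the $(q,x)$-exit trajectories.

Let $z$ be a $(q,x)$-exit trajectory. Its last input visits $q$, since an input that fires strictly below $q$ leads to a state in $q$. The last step thus leads to $\psi(q,x)$ at cost $\chi(q,x)$, which proves the first claim.

Now let $\M$ consist of the MM $M$ with $q\in Q(M)$ and its ancestors. Then $z|_\M=(q,x)$ and $h(\start(q))=0$. Lemma~\ref{lem:reduce} and \eqref{eq:reduced} give $c_x^q+\chi(q,x)\le C(z)$, so $z$ without its last step costs at least $c_x^q$.

Conversely, let $c_x^q<\infty$ and let $\psi(q,x)$ lie outside $q$. By construction, all steps of $E(q,x)$ begin in $q$ and its last input is $x$. By Lemma~\ref{lem:expand}, it is an exit trajectory attaining the bound.
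\end{proof}

\end{document}
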